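# A Condition-Number Barrier for Step Sizes in Decentralized Sporadic Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Decentralized Sporadic Federated Learning (`DSpodFL`), a device computes a gradient with probability $d$ in each iteration and averages its model over random links. Gossip dilutes infrequent updates, so the constant step size $\alpha$ can be unusually large. We determine how large, for $\beta$-smooth, $\mu$-strongly convex local losses with $\kappa=\beta/\mu$, independent Bernoulli activations and lazy mixing weights. On vertex-transitive networks with a constant spectral gap and at least $1/d$ devices, the largest $\alpha\beta$ that keeps the expected error bounded for all such losses is
$$\max\{d^{-1/2},\ 1/(d\sqrt\kappa)\},$$
up to a factor $O(\log^2(2/d))$. The best worst-case time constant of the geometric phase is therefore $\min\{\kappa/\sqrt d,\ \kappa^{3/2}\}$, up to the same factor. The lower bound uses two piecewise quadratic losses on the plane, with exact gradients and a common minimizer. On complete graphs with at least $640/d^2$ devices and all links active, these losses make the method diverge with probability one above the threshold, provided $d\le1/2$ and $\alpha\mu\le1/200$. We also give a convergence criterion for every network, which is tight up to logarithmic changes in $\alpha$ and $\kappa$ on vertex-transitive ones.

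## 1 Introduction

Decentralized federated learning replaces the server by averaging between neighboring devices. The paper *Sporadicity in Decentralized Federated Learning: Theory and Algorithm* [1] introduces `DSpodFL`, in which both gradient steps and model exchanges occur at random. Its main result is geometric convergence to a neighborhood of the optimum under a constant step size.

Whether skipping gradients saves computation depends on that step size. If every device computes with probability $d$, the error contracts at a rate of order $\alpha\mu d$. Reducing $d$ thus slows training proportionally, unless $\alpha$ can be raised. Proposition 4.1 of [1] allows $\alpha\beta$ to grow at most like $d^{-1/2}$, and no mean-square analysis can do better (Sec. 4.2).

We ask how far the step size can be raised if only the expected error, or the trajectory itself, has to converge. The answer depends on the condition number, through an effect that one-dimensional losses do not exhibit. Under the assumptions of Sec. 4.1, our contributions are as follows.

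- We construct two convex losses on $\mathbb R^2$ for which sporadic computation pushes the average model away from their common minimizer. Its expectation diverges on every vertex-transitive network that meets an explicit criterion (Theorem 4.2). On large complete graphs with $d\le1/2$ and $\alpha\mu\le1/200$, the average model itself diverges almost surely once $\alpha\beta$ exceeds a constant times $\max\{d^{-1/2},1/(d\sqrt\kappa)\}$ (Theorem 4.3).

- We prove a convergence theorem for every network and all smooth, strongly convex losses (Theorem 4.1). On vertex-transitive networks it matches our obstructions up to logarithmic changes in $\alpha$ and $\kappa$ (Corollary 4.1).

- We evaluate the threshold in the parameters of [1] and on tori (Sec. 5). On large vertex-transitive networks with a constant spectral gap, the optimal time constant is $\kappa^{3/2}$, up to logarithms, for every $d\le1/\kappa$.

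| Analysis | Admissible $\alpha\beta$ | Error measure |
|---|:---:|:---:|
| Koloskova et al. [4] | $O(1)$ | mean square |
| `DSpodFL` [1] | $O(d^{-1/2})$ | mean square |
| Vogels et al. [5] | $O(d^{-1/2})$ | mean square |
| **This paper, with a matching lower bound** | $\tilde\Theta(\max\{d^{-1/2},1/(d\sqrt\kappa)\})$ | mean |

*Table 1: Step sizes on a large vertex-transitive network with a constant spectral gap. For [4, 5], a loss multiplied by a Bernoulli$(d)$ variable is treated as a stochastic loss.*

## 2 Related Work

**Sporadic learning.** The framework of [1] is developed further in [2] and combined with gradient tracking in [3]. Our lower bounds concern the original update rule with one constant step size.

**Large step sizes.** The closest work is by Vogels, Hendrikx and Jaggi [5, 6]. They show that gossip permits larger step sizes, solve an isotropic quadratic model exactly in mean square, and prove convex guarantees through an effective number of neighbors. We borrow their idea of measuring the error after a geometric number of gossip steps. Our criterion is a version of their quantity truncated at $\sqrt\kappa$. The truncation and its necessity are the new elements.

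**Moments below two.** Gürbüzbalaban et al. [7] study heavy tails in decentralized SGD. Passing a second-moment threshold with a fractional moment is a classical technique for directed polymers [8].

**Drift on non-quadratic losses.** Constant-step SGD is biased on non-quadratic losses [9], and [10] studies the decentralized Markov chain. Piecewise quadratic losses are used to exhibit such a bias for local SGD in [11]. In our example, the drift enlarges the fluctuations that cause it, and the result is exponential divergence.

## 3 Methodology

### 3.1 Decentralized FL with Sporadicity

There are $m\ge2$ devices with losses $F_i:\mathbb R^n\to\mathbb R$. Let $\theta^\star$ minimize $\frac1m\sum_iF_i$. The update of [1] is
$$\theta_i^{(k+1)}=\theta_i^{(k)}+\sum_{j\ne i} r_{ij}\hat v_{ij}^{(k)}\big(\theta_j^{(k)}-\theta_i^{(k)}\big)-\alpha v_i^{(k)}\big(\nabla F_i(\theta_i^{(k)})+\xi_i^{(k)}\big).\tag{1}$$
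Here $r_{ij}=r_{ji}\ge0$ are mixing weights and $\xi_i^{(k)}$ is gradient noise. The indicators $v_i^{(k)}$ and $\hat v_{ij}^{(k)}=\hat v_{ji}^{(k)}$ have means $d_i>0$ and $b_{ij}$.

The first two terms of (1) apply a random symmetric doubly stochastic matrix $P^{(k)}$. We write $P$ for a generic copy. As in [1], $\tilde\rho$ is the spectral radius of $\mathbb EP^2-\frac1m\mathbf 1\mathbf 1^\top$. We set
$$a=\alpha\beta,\qquad d=\max_id_i,\qquad d_{\min}=\min_i d_i,\qquad \Lambda=\log_2(2/d).$$

### 3.2 Measuring the Dilution of an Update

For $s\in(0,1]$, let $T$ satisfy $\Pr(T=t)=s(1-s)^t$ for $t\ge0$. Let $\Pi$ be a product of $T$ independent copies of $P$. Column $i$ of $\Pi$ describes how an update made at device $i$ has spread after $T$ gossip steps.

Given $\Pi$, choose $j$ with probability $\Pi_{ji}$ and put $Z_{i,s}=\Pi_{ji}$. Define
$$\Gamma(a,s,\kappa)=\max_i\mathbb E\min\{aZ_{i,s},\sqrt\kappa\}=\max_i\mathbb E\sum_j\Pi_{ji}\min\{a\Pi_{ji},\sqrt\kappa\}.\tag{2}$$

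### 3.3 The Hard Instance

Let $\varepsilon=4/\sqrt\kappa$, and let $z$ satisfy $\varepsilon\le z\le1/4$. Define
$$G(x,w)=\tfrac12\Big[\varepsilon^2x^2+(w-\varepsilon x)^2+(-w-\varepsilon x)_+^2+(w-zx)_+^2+(-w-zx)_+^2\Big].$$
Choose signs $\nu_i\in\{\pm1\}$ that form a maximum cut for the weights $b_{ij}r_{ij}$. The instance is
$$F_i(x,y)=\tfrac\beta5\,G(x,\nu_iy),\qquad \theta_i^{(0)}=(1,0),\qquad \xi_i^{(k)}=0.\tag{3}$$
Each $F_i$ is $\beta$-smooth, $\mu$-strongly convex and minimized at the origin (Lemma B.4).

**Interpreting the instance.** The two groups of devices pull $y$ toward $\varepsilon x$ and $-\varepsilon x$. A device that computes overshoots in $y$ by an amount of order $a\varepsilon x$. If a gradient is evaluated before this overshoot is diluted, it is evaluated outside the wedge $|y|\le zx$. There the last two terms of $G$ increase $x$, whatever the sign of the overshoot. This push is of first order in $\varepsilon$, while the restoring force on $x$ is of second order. Their ratio produces the factor $\sqrt\kappa$.

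## 4 Convergence Analysis

### 4.1 Assumptions

The following assumptions hold throughout.

**Assumption 4.1 (Losses and noise).** *Each $F_i$ is $\beta$-smooth and $\mu$-strongly convex. Moreover, $\|\nabla F_i(\theta^\star)\|\le\delta$ and $\mathbb E[\|\xi_i^{(k)}\|^2\mid v_i^{(k)}=1]\le\sigma^2$.*

**Assumption 4.2 (Activations).** *The indicators at iteration $k$, one per device and one per link, are mutually independent and independent of the past. Their means do not depend on $k$.*

**Assumption 4.3 (Lazy connected mixing).** *The graph with weights $b_{ij}r_{ij}$ is connected, and $\sum_{j\ne i}r_{ij}\le1/2$ for every $i$.*

Halving the Metropolis–Hastings weights of [1] gives laziness.

We call a network *transitive* if all $d_i$ equal $d$ and some group of permutations preserving $(r_{ij})$ and $(b_{ij})$ acts transitively on the devices. In that case $q=\sum_{j\neq i}b_{ij}r_{ij}\le1/2$ and the law of $Z_s=Z_{i,s}$ do not depend on $i$.

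We call a step size *stable* if $\sup_k\sum_i\mathbb E\|\theta_i^{(k)}-\theta^\star\|<\infty$ for every instance of Assumption 4.1 with the given $\mu,\beta$ and every deterministic initialization.

### 4.2 Main Results

We first record two elementary obstructions.

**Lemma 4.1 (Quadratic obstructions).** *(See Appendix C for the proof.) On a transitive network, let $F_i(\theta)=\beta\theta^2/2$ with exact gradients and $\theta_i^{(0)}=1$.*

*(a) If $a>2+2\sqrt{q/d}$, then $\sum_i\mathbb E|\theta_i^{(k)}|^2\to\infty$.*

*(b) If $a>4\min\{m,\max\{1,q/d\}\}$, then $\sum_i\mathbb E|\theta_i^{(k)}|\to\infty$.*

Part (a) confines mean-square guarantees to $a=O(d^{-1/2})$. Part (b) shows that the step-size condition of [1] needs a dependence on $m$. That condition admits the unstable value $a=9$ when $m=2$, $\kappa=10$ and $d$ is small.

**Theorem 4.1 (Convergence on every network).** *(See Appendix D for the proof.) Suppose that some $s$ satisfies*
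$$400\Lambda ad\le s\le1,\qquad \Gamma(a,s,\kappa)\le1/40.\tag{4}$$
*Then the average model obeys*
$$\mathbb E\|\bar\theta^{(k)}-\theta^\star\|\le\Big(1-\frac{\alpha\mu d_{\min}}2\Big)^k\max_i\|\theta_i^{(0)}-\theta^\star\|+\frac{4d}{d_{\min}}\cdot\frac{\delta+\sigma}\mu.\tag{5}$$
*The same bound multiplied by $1/s$ holds for $\frac1m\sum_i\mathbb E\|\theta_i^{(k)}-\theta^\star\|$. If $\delta=\sigma=0$, every local model converges to $\theta^\star$ almost surely. In dimension $n=1$, one may replace $\Gamma(a,s,\kappa)$ by $\Gamma(a,s,1)$ in (4).*

The residual term in (5) is finite, but we do not claim that it is sharp. Our next result shows that the level $\sqrt\kappa$ in (2) is necessary already in dimension two.

**Theorem 4.2 (Divergence of the expected model).** *(See Appendix E for the proof.) On a transitive network, suppose that $s=ad/5\le q$ and*
$$t\,\Pr(aZ_s\ge t)\ge10^7\quad\text{for some }0<t\le\sqrt\kappa.\tag{6}$$
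*Then, for instance (3) with $z=\varepsilon t/2000$, the bias $\|\mathbb E\bar\theta^{(k)}-\theta^\star\|$ grows exponentially.*

**Corollary 4.1 (Tightness of the criterion).** *(See Appendix G for the proof.) Let $\mathcal L=10^9(\Lambda+\ln\kappa)$ and assume $\kappa\ge\mathcal L^2$. If $a$ is stable on a transitive network at condition number $\kappa$, then $a/\mathcal L$ satisfies (4) at condition number $\kappa/\mathcal L^2$.*

An expectation can diverge because of rare trajectories. In the following setting, almost every trajectory diverges.

**Theorem 4.3 (Almost sure divergence).** *(See Appendix F for the proof.) Take the complete graph with $r_{ij}=1/(2m)$, $b_{ij}=1$, $d_i=d\le1/2$ and $m\ge640/d^2$. Suppose that*
$$10^8\max\Big\{\frac1{\sqrt d},\frac1{d\sqrt\kappa}\Big\}\le a\le\frac\kappa{200}.\tag{7}$$
*Then instance (3) with $z=\min\{1/4,\ a\varepsilon/2000\}$ satisfies*
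$$\liminf_{k\to\infty}\tfrac1k\ln\|\bar\theta^{(k)}-\theta^\star\|>0\quad\text{almost surely.}$$

The range (7) is nonempty once $\kappa$ exceeds a constant times $d^{-2/3}$. On these graphs, $d^{-1/2}$ is therefore also the limit for almost sure convergence over the whole class when $\kappa\gg1/d$. For $d^{-2/3}\ll\kappa\le1/d$, that limit is $1/(d\sqrt\kappa)$. Both statements hold up to logarithms, with the positive direction supplied by Corollary 5.1(a).

## 5 Evaluation on Standard Networks

### 5.1 Networks with a Spectral Gap

Let $\omega=(1-\tilde\rho)/d$, the ratio of the mixing rate to the computation rate. Define
$$a^\star=\max\Big\{1,\ \min\big\{m,\ \max\{\sqrt\omega,\ \omega/\sqrt\kappa\}\big\}\Big\}.$$

**Corollary 5.1.** *(See Appendix G for the proof.)*

*(a) On every network, each $a\le10^{-5}a^\star/\Lambda^2$ satisfies (4).*

*(b) On a transitive network with $q\le\chi(1-\tilde\rho)$, where $\chi\ge1$, no $a\ge10^9\chi a^\star$ is stable.*

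*(c) For every $m\geq2$ and $\tilde\rho\in[1/4,1)$, some complete graph with sporadic links satisfies the hypothesis of (b) with $\chi=1$.*

Consider a transitive network with $1-\tilde\rho$ bounded below and $m\ge1/d$. By (a), the first term of (5) can be halved every
$$O\big(\Lambda^2\min\{\kappa/\sqrt d,\ \kappa^{3/2}\}\big)$$
iterations.

Conversely, the losses $F_i=\mu\theta^2/2$ give $\mathbb E\bar\theta^{(k)}=(1-ad/\kappa)^k\bar\theta^{(0)}$. Halving their expected error takes at least $\kappa/(2ad)$ iterations. By (b), this is $\Omega(\min\{\kappa/\sqrt d,\kappa^{3/2}\})$ for every stable step size.

### 5.2 Tori

Condition (4) remains useful when the spectral gap vanishes.

**Corollary 5.2.** *(See Appendix G for the proof.) Take the torus $(\mathbb Z/N\mathbb Z)^D$ with $N,D\ge3$, nearest-neighbor weights $1/(4D)$, $b_{ij}=1$ and $d_i=d$. Put*
$$a_D=\min\Big\{m,\ \max\big\{d^{-1/2},\ \sqrt\kappa\,(d\kappa)^{-D/(D+2)}\big\}\Big\}.$$
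*There are $c_D,C_D>0$, depending only on $D$, such that every $a\le c_Da_D/\Lambda$ satisfies (4). If $\kappa\ge C_D$, no $a\ge C_Da_D$ is stable.*

## 6 Conclusion

For smooth, strongly convex losses, the step size of `DSpodFL` can exceed the mean-square limit by an amount that the condition number controls. On transitive networks, a scalar quadratic and one planar example account for the entire restriction, up to logarithms.

The constants have not been optimized, and the logarithmic gaps remain. The almost sure lower bound is proved only in the setting of Theorem 4.3. Elsewhere, including $\alpha\mu>1/200$, our lower bounds concern expectations.

## A Notation

State matrices have one row per device, and $\Theta$ has rows $\theta_i$. We write $V=\operatorname{diag}(v_i)$ and $t_+=\max\{t,0\}$. In one-step calculations the current state is fixed, a prime denotes the next state, and $\Delta$ denotes the increment. The auxiliary matrix $\Pi$ is independent of the algorithm. Since $P_{ii}\ge1/2$,
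$$\Pi_{ji}\le2(\Pi P)_{ji}.\tag{8}$$

## B Intermediary Lemmas

**Lemma B.1.** *For convex $\phi\ge0$, let $\mathcal V_\phi(X)=\mathbb E_\Pi\sum_j\phi((\Pi X)_j)$. Then*
$$\max\Big\{m\phi(\bar x),\ s\sum_i\phi(x_i)\Big\}\le\mathcal V_\phi(X)\le\sum_i\phi(x_i),$$
$$\mathbb E\mathcal V_\phi(PX)=\mathcal V_\phi(X)-s\Big(\sum_i\phi(x_i)-\mathbb E\mathcal V_\phi(PX)\Big).\tag{9}$$

*Proof.* The inequalities follow from Jensen's inequality, double stochasticity and $\Pr(T=0)=s$. Given $T\ge1$, the matrix $\Pi$ has the unconditional law of $\Pi P$. Hence $\mathcal V_\phi(X)=s\sum_i\phi(x_i)+(1-s)\mathbb E\mathcal V_\phi(PX)$, which is (9). ∎

For $1<p\le2$ and $r\ge0$, put $g_r(t)=t\max\{r,t\}^{p-2}$ and $\Omega_r(t)=tg_r(t)$, with $g_r(0)=0$. The function $g_r$ is increasing and concave, and therefore subadditive.

**Lemma B.2.** *Let $\phi(x)=\|x\|^p/p$, $\mathcal D(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$ and $M=\max\{\|x\|,\|y\|\}>0$. Then*
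$$\|\nabla\phi(x)-\nabla\phi(y)\|\le2\|x-y\|M^{p-2},$$
$$\tfrac{p-1}2\|x-y\|^2M^{p-2}\le\mathcal D(x,y)\le4\Omega_{\|y\|}(\|x-y\|).$$

*Proof.* For the first bound, symmetry and scaling let us assume $\|y\|\le\|x\|=1$. Then
$$\|\nabla\phi(x)-\nabla\phi(y)\|\le\|x-y\|+\|y\|^{p-1}-\|y\|\le\|x-y\|+1-\|y\|\le2\|x-y\|.$$
For the lower bound on $\mathcal D$, integrate $\nabla^2\phi(w)\succeq(p-1)\|w\|^{p-2}I$ along the segment from $y$ to $x$. For the upper bound, combine $\mathcal D(x,y)\le\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle$ with the first bound and $M\ge\frac12\max\{\|y\|,\|x-y\|\}$. ∎

**Lemma B.3.** *For a probability vector $(\pi_i)$ and numbers $c_i\ge0$,*
$$\mathbb E\,\Omega_r\Big(\sum_iv_i\pi_ic_i\Big)\le\sum_i\big[d_i\Omega_r(\pi_ic_i)+2\pi_i\Omega_r(d_ic_i)\big].$$

*Proof.* Let $S=\sum_iv_i\pi_ic_i$. Independence, subadditivity and concavity give
$$\mathbb E[Sg_r(S)]\le\sum_id_i\pi_ic_i\big[g_r(\pi_ic_i)+g_r(\mathbb ES)\big]=\sum_id_i\Omega_r(\pi_ic_i)+\Omega_r(\mathbb ES).$$
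The convex function $t\mapsto\int_0^tg_r$ lies between $\Omega_r/2$ and $\Omega_r$. Jensen's inequality therefore gives $\Omega_r(\mathbb ES)\le2\sum_i\pi_i\Omega_r(d_ic_i)$. ∎

For instance (3), fix a sign $\nu$ and a point $\theta=(x,y)$. Let $w=\nu y$, and let $u=(u^x,u^y)$ be the gradient of $G(x,\nu y)$. Define
$$f=w-\varepsilon x,\qquad A=(y-zx)_++(-y-zx)_+,\qquad W=zx+A,$$
$$h(\theta)=(|y|-2zx)_+,\qquad |\theta|_*=|y|+2z|x|.$$
The function $h$ is convex, positively homogeneous and $1$-Lipschitz for $|\cdot|_*$.

**Lemma B.4.** *The losses (3) are $\beta$-smooth, $\mu$-strongly convex and minimized at $0$. Moreover:*

*(a) $\max\{|y|,z|x|\}\le W$, $\ h(\theta)\le2A$, $\ |\theta|_*\le3W$ and $|u|_*\le7W$.*

*(b) $u^x\le3\varepsilon^2x-zA$ and $|u^y|\le2|f|+2A$.*

*(c) If $x\ge0$, then $|u^y|\ge|f|+A$ and $u^x\ge-\varepsilon|f|-zA$.*

*(d) $h(-u)\ge|f|/2-A$.*

*Proof.* The five terms of $G$ are convex, nonnegative and zero at the origin. Their smoothness constants sum to $4+3\varepsilon^2+2z^2\le5$. The Hessian of the first two terms has determinant $\varepsilon^2$ and trace at most $2$. Thus $F_i$ is strongly convex with constant at least $\beta\varepsilon^2/10\ge\mu$.

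Put $e=(-w-\varepsilon x)_+$. Then $f+e=\max\{f,-2\varepsilon x\}$, and
$$u^x=\varepsilon^2x-\varepsilon(f+e)-zA,\qquad \nu u^y=f-e+(w-zx)_+-(-w-zx)_+.$$

(a) The first three bounds follow from $A\ge|y|-zx$ and $A\ge\max\{0,-2zx\}$. Each of $A,|f|,e$ is at most $2W$. Hence $|u^y|\le6W$ and $|u^x|\le7zW$, so $|u|_*\le(6+14z^2)W\le7W$.

(b) The first bound uses $f+e\ge-2\varepsilon x$. For the second, $e\le|f|$ when $x\ge0$, and $e\le A$ when $x<0$.

(c) When $x\ge0$, all nonzero terms of $\nu u^y$ have the sign of $f$. Also $f+e\le|f|$.

(d) When $x\ge0$, part (c) gives $|u^y|+2zu^x\ge|f|/2$. When $x<0$, we have $|f|/2\le W\le A$. ∎

## C Proof of Lemma 4.1

(a) Since $0\preceq I-\mathbb EP\preceq2qI$, we have $\mathbb E\|P\Theta\|^2\ge(1-4q)\|\Theta\|^2$. Hence
$$\mathbb E\|(P-aV)\Theta\|^2\ge(1-4q-2ad+a^2d)\|\Theta\|^2.$$
The factor exceeds one under the hypothesis.

(b) Write $\theta_i'=(1-av_i)\theta_i+\sum_jr_{ij}\hat v_{ij}(\theta_j-\theta_i)$. The triangle inequality gives
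$$\mathbb E\|\Theta'\|_1\ge\big(1+d(a-2)-2q\big)\|\Theta\|_1.$$
This settles the case $a>4\max\{1,q/d\}$.

Otherwise $4m<a\le4q/d$, so $dm<1/2$. Let $S=\sum_i\theta_i$, so that $S'=S-a\sum_iv_i\theta_i$. Keeping only the outcomes with at most one computation gives
$$\mathbb E|S'|\ge(1-dm)|S|+\frac d2\sum_i(a|\theta_i|-|S|)\ge\Big(1+\frac d2(a-3m)\Big)|S|.$$
Again the factor exceeds one. ∎

## D Proof of Theorem 4.1

Let $p=1+1/\Lambda$, $\phi=\|\cdot\|^p/p$ and $\mathcal V=\mathcal V_\phi$. Note that $d^{-(p-1)}\le2$ and $ad\le1/400$.

**Step 1: Setting up the proof.** Let $X$ and $U$ have rows $x_i=\theta_i-\theta^\star$ and $u_i=\nabla F_i(\theta_i)-\nabla F_i(\theta^\star)$. If $x_i=0$, then $u_i=0$, and we omit $i$ from the sums over pairs below. Otherwise, put
$$\eta_i=\max\Big\{\frac{\|u_i\|}{\beta\|x_i\|},\ \kappa^{-1/2}\Big\}\le1.$$
Co-coercivity and strong convexity give
$$\langle u_i,x_i\rangle\ge\beta\eta_i^2\|x_i\|^2,\qquad \|u_i\|\le\beta\eta_i\|x_i\|.\tag{10}$$
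Let $y_j=(\Pi PX)_j$ and
$$Q_{ij}=\|x_i\|^{-p}\,\|x_i-y_j\|^2\max\{\|x_i\|,\|y_j\|\}^{p-2}.$$

**Step 2: The decrease due to gossip.** Double stochasticity gives
$$\sum_i\phi(x_i)-\sum_j\phi(y_j)\geq\sum_{i,j}(\Pi P)_{ji}\mathcal D(x_i,y_j),$$
with equality if no index is omitted. By (8), (9) and Lemma B.2,
$$\mathbb E\mathcal V(PX)\le\mathcal V(X)-\frac s{4\Lambda}\,\mathbb E\sum_{i,j}\Pi_{ji}\|x_i\|^pQ_{ij}.\tag{11}$$

**Step 3: The effect of the gradients.** Fix $\Pi$ and $P$. By (10) and Lemma B.2,
$$-\langle\nabla\phi(y_j),u_i\rangle\le\beta\|x_i\|^p\big(-\eta_i^2+2\eta_i\sqrt{Q_{ij}}\big)\le\beta\|x_i\|^p\big(-\tfrac34\eta_i^2+4Q_{ij}\big).$$
Expand $\phi$ at $y_j$. Bound the remainder by Lemma B.2, and then by Lemma B.3 with $\pi_i=\Pi_{ji}$ and $c_i=\alpha\|u_i\|$. Writing $r=\|y_j\|/\|x_i\|$ for each pair, we obtain
$$\mathbb E_V\phi\Big(y_j-\alpha\sum_i\Pi_{ji}v_iu_i\Big)-\phi(y_j)\le\sum_iad_i\Pi_{ji}\|x_i\|^pK_{ij},$$
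$$K_{ij}=-\tfrac34\eta_i^2+4Q_{ij}+4\eta_ig_r(a\Pi_{ji}\eta_i)+8\eta_ig_r(ad_i\eta_i).$$

We claim that, for $0\le w\le1/d$,
$$\eta_ig_r(w\eta_i)\le2\eta_i^2\min\{w,\sqrt\kappa\}+8Q_{ij}.\tag{12}$$
In all cases $g_r(w\eta_i)\le w^{p-1}\le2$. If $r<1/2$, then $Q_{ij}\ge1/4$ and (12) follows. If $r\ge1/2$, then
$$g_r(w\eta_i)\le\min\{2w\eta_i,2\}\le2\eta_i\min\{w,\sqrt\kappa\},$$
which again gives (12). Therefore
$$K_{ij}\le\eta_i^2\big(-\tfrac34+8\min\{a\Pi_{ji},\sqrt\kappa\}+16ad\big)+100Q_{ij}.$$

**Step 4: Contraction.** Sum over $j$, take expectations and add (11). The terms in $Q_{ij}$ have a nonpositive total, because $100ad\le s/(4\Lambda)$. Also $-\frac34+\frac8{40}+\frac{16}{400}\le-\frac12$ and $a\eta_i^2\ge\alpha\mu$. With $\lambda=\alpha\mu d_{\min}/2$, it follows that
$$\mathbb E\mathcal V(PX-\alpha VU)\le\mathcal V(X)-\lambda\sum_i\|x_i\|^p\le(1-p\lambda)\mathcal V(X)\le(1-\lambda)^p\mathcal V(X).$$

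The expression $\mathcal N(X)=(\frac pm\mathbb E\mathcal V(X))^{1/p}$ is an $L^p$ norm on random matrices. The remaining part of update (1) has rows $-\alpha v_i(\nabla F_i(\theta^\star)+\xi_i)$. By Lemma B.1, its norm is at most $\alpha d^{1/p}(\delta+\sigma)\le2\alpha d(\delta+\sigma)$. Hence
$$\mathcal N(X^{(k+1)})\le(1-\lambda)\mathcal N(X^{(k)})+2\alpha d(\delta+\sigma).$$
Iterating and applying Lemma B.1 proves (5) and the bound for the local models. When $\delta=\sigma=0$, the expected errors are summable, which gives almost sure convergence.

**Step 5: Dimension one.** If $n=1$, take $\eta_i=|u_i|/(\beta|x_i|)\in[1/\kappa,1]$. Then $u_ix_i=\beta\eta_ix_i^2$, and the first-order bound in Step 3 holds with $-\frac34\eta_i$. The right side of (12) may be replaced by $2\eta_i\min\{w,1\}+8Q_{ij}$. The rest of the proof applies with $\eta_i$ in place of $\eta_i^2$ and $1$ in place of $\sqrt\kappa$. ∎

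## E Proof of Theorem 4.2

Put $a_0=a/5$, $R=t/2000$ and $\vartheta=\Pr(aZ_s\ge t)$. Then $s=a_0d$, $z=R\varepsilon$ and $R\vartheta\ge5000$. In particular, $\varepsilon\le z\le1/500$. With the notation of Lemma B.4, the update is $\Theta'=P\Theta-a_0VU$.

In this appendix, define the scalar totals
$$X=\sum_ix_i,\quad Y=\sum_i\nu_iy_i,\quad A=\sum_iA_i,\quad B=\sum_i|f_i|,\quad W=\sum_iW_i=zX+A,$$
and let $\mathcal H=\mathcal V_h(\Theta)$. We derive three drift inequalities and add them.

**Step 1: Leaving the wedge increases $X$.** Gossip preserves $X$. By Lemma B.4(b) and $zX\le W$,
$$\mathbb E\Delta X\ge s(zA-3\varepsilon^2X)\ge s\varepsilon\,(RA-3W/R).\tag{13}$$

**Step 2: Gossip sustains the disagreement.** Let $c_i=2\sum_{j:\nu_j\ne\nu_i}b_{ij}r_{ij}$. Flipping one sign cannot enlarge a maximum cut, so $q\le c_i\le2q$. We have
$$-\mathbb E\Delta Y=\sum_ic_i\nu_iy_i+s\sum_i\nu_iu_i^y.$$
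Substitute $\nu_iy_i=f_i+(W_i-A_i)/R$. Using Lemma B.4(b), $R\geq1$ and $s\le q$ gives
$$-\mathbb E\Delta Y\ge q\,(W/R-4A-4B).\tag{14}$$

**Step 3: Disagreement produces overshoots.** Fix $\Pi$, $P$ and $j$. Define
$$M=(\Pi P\Theta)_j,\qquad \widehat W_j=\sum_i(\Pi P)_{ji}W_i,\qquad \widehat A_j=\sum_i(\Pi P)_{ji}A_i,$$
$$I=\{i:a\Pi_{ji}\ge t\},\qquad \pi_j=\sum_{i\in I}\Pi_{ji},\qquad \widetilde M=M-s\sum_{i\notin I}\Pi_{ji}u_i.$$
Then $d|I|\le5s\pi_j/t\le s\le1/2$. Lemma B.4(a) and (8) give
$$|M|_*\le3\widehat W_j,\qquad |\widetilde M-M|_*\le14s\widehat W_j,\qquad |\widetilde M|_*\le10\widehat W_j.$$

Apply Jensen's inequality to the indicators outside $I$. Then keep only the outcomes in which at most one device of $I$ computes. Since $h\ge0$,
$$\mathbb E_Vh((\Pi\Theta')_j)\ge(1-s)h(\widetilde M)+\frac d2\sum_{i\in I}h(\widetilde M-a_0\Pi_{ji}u_i).\tag{15}$$

If $h(M)>0$, then $2zM^x<|M^y|\le\widehat W_j=zM^x+\widehat A_j$. This implies $\widehat W_j\le2\widehat A_j$, and so
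$$(1-s)h(\widetilde M)\ge h(M)-17s\widehat W_j\ge h(M)-34s\widehat A_j.$$
The inequality between the outer terms is trivial if $h(M)=0$.

By the Lipschitz property of $h$ and Lemma B.4(d), the last term of (15) is at least
$$\frac s2\sum_{i\in I}\Pi_{ji}\big(|f_i|/2-A_i\big)-\frac{25s}t\,\pi_j\widehat W_j.$$

We now sum over $j$ and take expectations. For every $i$, the definition of $\vartheta$ gives $\mathbb E\sum_j\Pi_{ji}\mathbf 1\{a\Pi_{ji}\ge t\}=\vartheta$. By transitivity, $\mathbb E\sum_j\pi_j(\Pi P)_{ji}$ does not depend on $i$. Its sum over $i$ is $\mathbb E\sum_j\pi_j=m\vartheta$, so it also equals $\vartheta$. Thus $\mathbb E\sum_j\pi_j\widehat W_j=\vartheta W$.

Finally, (9) and Lemma B.4(a) give $\mathbb E\mathcal V_h(P\Theta)\ge\mathcal H-2sA$. Altogether,
$$\mathbb E\Delta\mathcal H\ge s\Big(\frac\vartheta4B-37A-\frac{25\vartheta}tW\Big).\tag{16}$$

**Step 4: Combining the inequalities.** Define
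$$\Phi=\frac X{s\varepsilon}-\frac{5Y}q+\frac{80\mathcal H}{s\vartheta}.$$
In the corresponding combination of (13), (14) and (16), the terms in $B$ cancel. We obtain
$$\mathbb E\Delta\Phi\ge\Big(R-20-\frac{2960}\vartheta\Big)A+\Big(\frac2R-\frac{2000}t\Big)W\ge\frac WR.$$
Since $|X|\le W/z$, $|Y|\le W$ and $\mathcal H\le3W$, there is a constant $C_0>0$, independent of the state, with $\Phi\le C_0W$. Initially $\Phi=m/(s\varepsilon)$. Therefore
$$C_0\,\mathbb EW^{(k)}\ge\mathbb E\Phi^{(k)}\ge\Big(1+\frac1{RC_0}\Big)^k\frac m{s\varepsilon}.$$

Substituting $A=W-zX$ in the first inequality of (13) gives
$$\mathbb EX^{(k+1)}\ge\big(1-s(z^2+3\varepsilon^2)\big)\mathbb EX^{(k)}+sz\,\mathbb EW^{(k)}.$$
By induction, $\mathbb EX^{(k)}\ge0$. Hence $\mathbb EX^{(k+1)}\ge sz\,\mathbb EW^{(k)}$, which grows exponentially. Since $X/m$ is the first coordinate of $\bar\theta-\theta^\star$, the theorem follows. ∎

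## F Proof of Theorem 4.3

Put $a_0=a/5$ and $s=a_0d$. Condition (7) gives
$$\varepsilon\le z\le\frac{a_0\varepsilon}{400},\qquad 3a_0\varepsilon^2\le\frac12,\qquad 18s\varepsilon^2<\frac14,\qquad \frac{sz}\varepsilon=\min\Big\{\frac{ad\sqrt\kappa}{80},\frac{a^2d}{10^4}\Big\}\ge10^6.\tag{17}$$
Each sign class has at least $\lfloor m/2\rfloor$ devices, and the update is
$$\theta_i'=\tfrac12(\theta_i+\bar\theta)-a_0v_iu_i.$$
We will use Chebyshev's inequality in the following form: a binomial variable with mean $M$ is below $M/2$ with probability at most $4/M$.

**Step 1: Gains and losses of the first coordinate.** By Lemma B.4(b) and (17), all $x_i^{(k)}$ remain positive. Moreover, $\bar x^{(k+1)}\ge(1-L_k)\bar x^{(k)}+H_k$, where
$$L_k=3a_0\varepsilon^2\frac{\sum_iv_i^{(k)}x_i^{(k)}}{\sum_ix_i^{(k)}}\le\frac12,\qquad H_k=\frac{a_0z}m\sum_iv_i^{(k)}A_i^{(k)}.$$
The conditional mean of $L_k$ is $3s\varepsilon^2$.

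Consider three iterations from an arbitrary state with positive first coordinates. The dynamics are positively homogeneous, so we may assume $\bar x^{(0)}=1$. Then
$$\bar x^{(3)}\ge\max\{\bar x^{(1)},\ 1+H_1+H_2\}\prod_{k=0}^2(1-L_k).\tag{18}$$

**Step 2: The size of an overshoot.** Suppose that device $i$ computes while $x_i\le8$ and $\bar x\le2$. Lemma B.4(c) gives $|u_i^y|+zu_i^x\ge\frac34|f_i|$. Using $|y_i|\le|f_i|+zx_i$ and $a_0\ge2$, we find
$$A_i'\ge|y_i'|-zx_i'\ge\frac{a_0}2|f_i|-\frac12|\bar y|-9z.\tag{19}$$
Call a device *displaced* if $A_i\ge a_0\varepsilon/36$. By (17), $9z\le a_0\varepsilon/36$.

**Step 3: Many devices become displaced.** Let $S$ consist of the devices with $\nu_i\bar y^{(0)}\le0$ and $x_i^{(0)}\le8$. Then $|S|\ge\lfloor m/2\rfloor-m/8\ge m/4$. Put $\ell=(|\bar y^{(0)}|+\varepsilon)/3$.

*Case 1: at least $m/8$ devices of $S$ have $|f_i^{(0)}|\ge\ell$.* By (19), each of them that computes at time $0$ is displaced at time $1$.

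*Case 2: at least $m/8$ devices of $S$ have $|f_i^{(0)}|<\ell$.* If such a device is idle at time $0$, then $f_i^{(1)}=\frac12f_i^{(0)}-\frac32\ell$. Thus $|f_i^{(1)}|\ge\varepsilon/3$, and also $x_i^{(1)}\le8$. Suppose that $\bar x^{(1)}\le2$.

- If $|\bar y^{(1)}|\le a_0\varepsilon/6$ and the device computes at time $1$, then (19) shows that it is displaced at time $2$.
- If $|\bar y^{(1)}|>a_0\varepsilon/6$ and the device is idle at time $1$, then $\bar y^{(1)}=2y_i^{(2)}-y_i^{(1)}$. Hence $|y_i^{(k)}|\ge a_0\varepsilon/18$ for some $k\in\{1,2\}$. Since $x_i^{(k)}\le8$, it is displaced at that time.

In either case, the set of at least $m/8$ devices is determined by the initial state. Each activation pattern used above has probability at least $d/2$, and each case uses at most two patterns. Except with probability $128/(dm)$, each relevant pattern therefore occurs on at least $dm/32$ devices of the set. On that event, either $\bar x^{(1)}>2$, or at least $dm/64$ devices are displaced at one of the times $1,2$.

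**Step 4: Displaced devices compute.** Consider the first $k\in\{1,2\}$ with at least $dm/64$ displaced devices, if there is one. The indicators at time $k$ are independent of the past. Except with conditional probability $256/(d^2m)$, at least $d^2m/128$ displaced devices compute. In that event,
$$H_k\ge a_0z\cdot\frac{d^2}{128}\cdot\frac{a_0\varepsilon}{36}=\frac{s^2z\varepsilon}{4608}.$$
The failure probabilities in Steps 3 and 4 sum to at most $320/(d^2m)\le1/2$.

**Step 5: Exponential growth.** We have $\ln(1-L)\ge-2L$ on $[0,1/2]$ and $\ln(1+t)\ge t/2$ on $[0,1]$. Thus (18) gives
$$\mathbb E\min\{\ln\bar x^{(3)},1\}\ge\frac14\min\Big\{1,\frac{s^2z\varepsilon}{4608}\Big\}-18s\varepsilon^2=:c.$$
By (17), $c>0$, since $10^6>72\cdot4608$.

This bound is uniform over starting states. The variables $\min\{\ln(\bar x^{(3l+3)}/\bar x^{(3l)}),1\}$ therefore have conditional means at least $c$, and they lie in $[-3\ln2,1]$. The strong law for bounded martingale differences, together with $\bar x^{(k+1)}\ge\bar x^{(k)}/2$, yields $\liminf_k\frac1k\ln\bar x^{(k)}\ge c/3$ almost surely. ∎

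## G Proofs of the Corollaries

We use the bound
$$\Pr(T\le u)\ge1-e^{-su}\ge su/2\qquad(0\le u\le1/s).\tag{20}$$

**Proof of Corollary 4.1.** If $a\le4$, take $s=1$ and use $\Gamma(a/\mathcal L,s,\kappa/\mathcal L^2)\le a/\mathcal L$.

Otherwise, stability and Lemma 4.1(b) give $s=ad/5\le q$. Theorem 4.2 then gives $\Pr(aZ_s\ge t)<10^7/t$ for all $t\le\sqrt\kappa$. Integrating this tail bound yields $\Gamma(a,s,\kappa)\le1+10^7\ln\sqrt\kappa\le\mathcal L/40$. Hence
$$\Gamma(a/\mathcal L,s,\kappa/\mathcal L^2)=\Gamma(a,s,\kappa)/\mathcal L\le1/40.$$
Also $s\ge400\Lambda(a/\mathcal L)d$, as required. ∎

**Proof of Corollary 5.1.** (a) Since $a^\star\le1/d$, we may take $s=400\Lambda ad\le1$. If $a^\star=1$, use $\Gamma\le a$. Assume now that $a^\star>1$.

The definition of $\tilde\rho$ gives
$$\mathbb E[Z_{i,s}\mid T=t]=\mathbb E\Big[\sum_j\Pi_{ji}^2\,\Big|\,T=t\Big]\le\frac1m+\tilde\rho^{\,t}.$$
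Moreover, $a\tilde\rho^{\,t}\le1$ once $t\ge\ln(1/d)/(1-\tilde\rho)$. By concavity, and by summing the geometric series either in full or from that time onward,
$$\Gamma\le\frac am+s\sum_{t\ge0}\min\{\sqrt\kappa,a\tilde\rho^{\,t}\}\le\frac am+\frac{400\Lambda a}\omega\min\{a,2\Lambda\sqrt\kappa\}\le801\cdot10^{-5}<\frac1{40}.$$

(b) Since $a>4$, Lemma 4.1(b) lets us assume $a\le4m$ and $a\le4q/d$. Then $s=ad/5\le q$ and $a\ge10^9\chi\max\{\sqrt\omega,\omega/\sqrt\kappa\}$.

For $T\le1/(2q)$, we have $\mathbb E[\Pi_{ii}\mid T]\ge(1-q)^T\ge1/2$. Consequently,
$$\Pr(Z_s\ge1/4\mid T)\ge\mathbb E[\Pi_{ii}\mid T]-1/4\ge1/4.$$
By (20), $\Pr(Z_s\ge1/4)\ge s/(16q)$. For $t=\min\{a/4,\sqrt\kappa\}$, this gives
$$t\Pr(aZ_s\ge t)\ge\frac{a\min\{a/4,\sqrt\kappa\}}{80\chi\omega}\ge10^7.$$
Theorem 4.2 applies.

(c) Take $r_{ij}=1/(2m)$ and $b_{ij}=b$. Since $0\preceq P\preceq I$, we have $\mathbb EP^2\preceq\mathbb EP$, and so $1-\tilde\rho\ge b/2\ge q$. As $b$ runs from $0$ to $1$, the value $\tilde\rho$ moves continuously from $1$ to $1/4$. ∎

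**Proof of Corollary 5.2.** Constants in this proof depend only on $D$. The Fourier eigenvalues of $P$ lie in $[0,\exp(-4\|k\|^2/(DN^2))]$ for integer vectors $k\in(-N/2,N/2]^D$. Summing them gives
$$(P^t)_{ji}\le C\big(m^{-1}+(t+1)^{-D/2}\big).$$
Since $D\ge3$, it follows that
$$\Gamma\le\frac{Ca}m+Cs\sum_{u\ge1}\min\{\sqrt\kappa,au^{-D/2}\}\le\frac{Ca}m+C's\min\big\{a,\ \sqrt\kappa\,(a/\sqrt\kappa)^{2/D}\big\}.$$
Take $s=400\Lambda ad$ and note that $a_D\le1/d$. Condition (4) follows when $c_D$ is small enough.

For the lower bound, Lemma 4.1(b) lets us assume $a\le4m$ and $s=ad/5\le q=1/2$. Let $1\le u\le1/s$. After at most $u$ steps, the lazy walk lies within distance $\sqrt{2u}$ of its start with probability at least $3/4$. This ball contains at most $(4\sqrt u)^D$ sites. Those of its sites with probability below $4^{-D-1}u^{-D/2}$ carry mass at most $1/4$. By (20),
$$\Pr\big(Z_s\ge4^{-D-1}u^{-D/2}\big)\ge su/4.$$

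Choose
$$u=\min\big\{1/s,\ \max\{1,(a/\sqrt\kappa)^{2/D}\}\big\},\qquad t=4^{-D-1}\min\{a,\sqrt\kappa\}.$$
Then
$$t\Pr(aZ_s\ge t)\ge4^{-D-2}\min\Big\{\frac{a^2d}5,\ \sqrt\kappa,\ \frac{d\kappa}5\Big(\frac a{\sqrt\kappa}\Big)^{1+2/D}\Big\}.$$
This exceeds $10^7$ when $C_D$ is large enough, and Theorem 4.2 applies. ∎
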